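# When Could an Agent Mean What It Says? Exact Conditions for Validating Elicited Beliefs from LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

A probability reported by a large language model (LLM) explains a decision only if the model could be acting on it. Yamin et al. (2026a) formalize this by asking whether reports and actions could come from an agent who maximizes expected utility minus a strictly convex regularizer. Their characterization, however, drops strict convexity and is stated in terms of the unknown utility. We characterize the original model exactly, for every distribution of reports and any finite numbers of states and actions, by a condition that involves only observable quantities. We then determine which distributions can be refuted from finite samples. One test, valid at every sample size, rejects each of them with probability tending to one. Against every other distribution, no valid test has power above its level. The earlier conditions turn out to be neither necessary nor sufficient for escaping refutation.

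## 1 Introduction

Suppose an LLM states the probability that a patient is ill and, in a separate conversation, chooses whether to diagnose or defer. An auditor would like to know whether the stated number could be what drives the choice. The auditor does not know how the model values different mistakes, and must allow for randomness in its choices. What can be concluded from reports, actions and outcomes alone?

Yamin et al. (2026a) pose this question for *perturbed utility maximizers*, who choose a lottery over actions to maximize expected utility minus a strictly convex regularizer. Their main result (their Proposition 5) rests on two conditions. The action must be independent of the state given the report, and choice probabilities must be cyclically monotone for some non-degenerate utility. This leaves three questions open. First, the conditions characterize a larger class, in which the regularizer is merely convex. The difference matters, because an agent with a flat regularizer may do anything where it is indifferent. Second, the monotonicity condition refers to the unknown utility, and a way to search for that utility is given only for two states. Third, the result concerns the population distribution, and conditional independence cannot in general be tested from samples (Shah and Peters, 2020).

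We resolve all three. Our main tool is a matrix attached to each cycle of reports and choice probabilities. When such matrices cancel, they show that a lottery used at one belief is also optimal at another, whatever the utility. Proposition 1 shows that conditional dependence and ties revealed in this way are the only obstacles to the strictly convex model. It assumes nothing about the distribution. The natural simpler answer, which is to make the cyclic inequalities strict, is false even for real-analytic choice rules.

Finally, Proposition 4 identifies exactly which violations a finite sample can expose. Some distributions that satisfy both earlier conditions are refutable, and some that violate conditional independence are not. With two states and continuously distributed reports, the testable content of the model concerns the conditional mean of a single score of the action.

## 2 Related Work

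**Belief elicitation from LLMs:** The model and the question are due to Yamin et al. (2026a). Later work fits utilities to elicited beliefs and choices (Yamin et al., 2026b) and infers a latent belief from many prompts (Smolin and Wilder, 2026). The latter builds on the two conditions above. We know of no subsequent sharpening of the characterization itself.

**Revealed preference and convex analysis:** Rockafellar (1966) characterized subdifferentials by cyclic monotonicity, and we use his construction of a potential. Strengthened forms of the condition appear in Pelant and Poljak (1985). For perturbed utility, see McFadden and Fosgerau (2012) and, for separable regularizers, Fudenberg et al. (2015). Allen and Rehbeck (2023) treat finite data with unknown utility indices, so our Proposition 2 is in substance known. For infinite sets, the closest result is the theorem of Azagra and Mudarra (2017, 2019) on $C^1$ convex extension. Once a utility and a potential are fixed, our condition for continuous regularizers becomes their condition $(CW^1)$. Their theorem takes function values and evaluation points as given. Here neither is observed, gradients must be lotteries, and the regularizer may be discontinuous. Our averaging of potentials follows the construction of strict subsolutions by Fathi and Siconolfi (2004).

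**Limits of testing:** Shah and Peters (2020) show that valid tests of conditional independence have no power when the conditioning variable is continuous. Hore et al. (2025) regain power by assuming stochastic monotonicity in a known order, and Boeken et al. (2026) give general topological criteria for testability. In our problem the shape constraint is itself unknown and may restrict only part of the action distribution. Our test follows the minimum-distance approach of Hoeffding and Wolfowitz (1958). Our impossibility proof uses the resampling argument of Barber (2020) and Kim et al. (2022).

## 3 Methodology

### 3.1 Decision-Theoretic Framework

The state $\theta$ and action $A$ lie in finite sets $\Theta$ and $\mathcal A$ of sizes $S,J\ge2$. After seeing a context $x$, the model reports a belief $B=P_E(\cdot\mid x)\in\Delta(\Theta)$. Let $\mathbb P$ be the law of $(B,\theta,A)$, and write
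$$q(b)=\mathbb P(A=\cdot\mid B=b),\qquad r(b,\theta)=\mathbb P(A=\cdot\mid B=b,\theta).$$
A utility is a $J\times S$ matrix $u$, so $ub$ is the vector of expected utilities at belief $b$. A *pair* $z=(b_z,\lambda_z)$ consists of a belief and a lottery $\lambda_z\in\Delta(\mathcal A)$. Norms and inner products are Euclidean, including those of matrices.

**Definition 1.** A pair $(b,\lambda)$ is *optimal* for $(u,C)$ if $\lambda$ maximizes $\lambda'\cdot ub-C(\lambda')$ over $\lambda'\in\Delta(\mathcal A)$. The law $\mathbb P$ is *rationalizable* if $(B,r(B,\theta))$ is almost surely optimal for some utility $u$ and some strictly convex $C:\Delta(\mathcal A)\to\mathbb R$. A finite list of pairs is rationalizable if all its members are optimal for one such $(u,C)$.

Up to a null set of contexts, this says that $\mathbb P$ is generated by a perturbed utility maximizer whose true belief is its report.

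*Remark 1.* Yamin et al. (2026a) also require that relative expected utilities vary with the belief. This is no restriction unless $B$ is almost surely constant. If they do not vary, the maximizer is a constant $\lambda_0$. Any other utility $u'$ then produces the same behavior with $C(\lambda)=\|u'\|\,\|\lambda-\lambda_0\|+\|\lambda-\lambda_0\|^2$. In particular, the uniformly random agent of their Remark 1 is rationalizable.

### 3.2 Exact Implications for Belief Elicitation

**Cycles and forced ties.** A *cycle* is a finite sequence $c=(z_1,\dots,z_k)$ of pairs $z_i=(b_i,\lambda_i)$, with repeats allowed and $z_{k+1}=z_1$. Its matrix is
$$M(c)=\sum_{i=1}^k\lambda_i(b_i-b_{i+1})^\top .$$
A set of pairs is *$u$-monotone* if $\langle u,M(c)\rangle\ge0$ for all its cycles. This is the usual cyclic monotonicity.

Let $\Gamma$ be the support of $(B,q(B))$, and let $K$ be the closed convex cone generated by the matrices of cycles in $\Gamma$. The dual cone $K^*$ consists of the $u$ for which $\Gamma$ is $u$-monotone. For $z,w\in\Gamma$, define
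$$\kappa(z,w)=\inf\bigl\{\|M(c)+N\|:\ c=(z,w,z_3,\dots,z_k)\text{ in }\Gamma,\ k\ge2,\ N\in K\bigr\}.$$

For intuition, $\langle u,M(c)\rangle$ is the total loss an optimizing agent would suffer by using each lottery at the next belief in the cycle. Each loss is nonnegative. If other cycles cancel $M(c)$, all these losses vanish, so the lottery of $z$ is optimal at the belief of $w$.

For a face $F$ of $\Delta(\mathcal A)$, including the whole simplex, let $\Gamma_F\subseteq\Gamma$ be the support of the measure $\mathbb P\bigl((B,q(B))\in\cdot\,,\ q(B)\in F\bigr)$.

**Definition 2.** Pairs $z_1,\dots,z_k\in\Gamma$ with $k\ge2$ and distinct lotteries form a *forced tie* if some $w\in\Gamma$ has $\kappa(z_i,w)=0$ for all $i$. The tie is *essential* if every $z_i$ lies in $\Gamma_F$, where $F$ is the smallest face containing all $k$ lotteries.

A tie is always essential if its lotteries together use every action, or if $B$ takes finitely many values. The distinction is needed because a convex function can jump on the boundary of the simplex.

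**Proposition 1 (Exact characterization of rationalizable beliefs).** *Let $\mathbb P$ be any law of $(B,\theta,A)$.*

*(a) $\mathbb P$ is rationalizable if and only if $A\perp\theta\mid B$ and there is no essential forced tie.*

*(b) $\mathbb P$ is rationalizable with a continuous regularizer if and only if $A\perp\theta\mid B$ and there is no forced tie. The latter condition says that $\kappa(z,w)>0$ whenever $\lambda_z\ne\lambda_w$. The regularizer can then be taken Lipschitz.*

*(c) When the conditions in (a) or (b) hold, every $u$ in the relative interior of $K^*$ can serve as the utility.*

Neither condition mentions a utility. Part (c) shows that strict convexity requires no further search over utilities: if any utility works, then all those in the relative interior of $K^*$ do.

**Finite data and binary states.** In two cases the condition takes a simpler form.

**Proposition 2 (Finite lists).** *For a finite list of pairs $(b_i,\lambda_i)$, the following are equivalent.*

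*(i) The list is rationalizable.*

*(ii) There are a matrix $u$ and numbers $\phi_i$ such that $\phi_j-\phi_i-\lambda_i\cdot u(b_j-b_i)\ge\mathbf 1\{\lambda_i\ne\lambda_j\}$ for all $i,j$.*

*(iii) Some $u$ has $\langle u,M(c)\rangle>0$ for every cycle without repeats whose lotteries are not all equal.*

Condition (ii) is a single linear program, for any number of states. When $\Theta=\{0,1\}$, we identify a belief with the probability $p$ of state 1.

**Proposition 3 (Binary states).** *If $\Theta=\{0,1\}$, then $\mathbb P$ is rationalizable with a continuous regularizer if and only if $A\perp\theta\mid p$ and $q$ has a version, continuous on the support of $p$, such that for some $d\in\mathbb R^J$,*
$$d\cdot q(p)<d\cdot q(p')\quad\text{for all }p<p'\text{ in the support with }q(p)\ne q(p').$$

Yamin et al. (2026a) proved that this strict inequality is necessary. Proposition 3 supplies the converse.

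**What a finite sample can refute.** Now suppose the auditor has $n$ independent draws $(b_i,\theta_i,a_i)$ from $\mathbb P$. A possibly randomized test has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every rationalizable law. Call $\mathbb P$ *refutable* if, for some $n$ and some $\alpha\in(0,1)$, a level-$\alpha$ test rejects with probability greater than $\alpha$ under $\mathbb P$.

Refutability depends on cycles within affine subspaces that carry positive probability. Let $V_0=\{y\in\mathbb R^S:\sum_\theta y_\theta=0\}$. For a linear subspace $V\subseteq V_0$, call a translate $H$ of $V$ *charged* if $\mathbb P(B\in H)>0$. In that case let $\Lambda_H$ be the support of $(B,r(B,\theta))$ given $B\in H$. Let $\mathcal M_V$ be the space of $J\times S$ matrices whose rows lie in $V$ and whose entries sum to zero in each column. It contains the matrix of every cycle whose beliefs lie in one translate of $V$.

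**Definition 3.** A nonzero subspace $V\subseteq V_0$ is *blocked* if every element of $\mathcal M_V$ is a nonnegative combination of matrices $M(c)$, where each cycle $c$ lies in $\Lambda_H$ for some charged translate $H$ of $V$.

By separation, $V$ is not blocked exactly when one nonzero $u\in\mathcal M_V$ makes all these sets $\Lambda_H$ $u$-monotone.

To define a test, let $\mathcal E$ be the class of sets $H\cap\{b:b\le t\}$, where $H$ is an affine subspace of $\mathbb R^S$, $t\in\mathbb R^S$, and the inequality is coordinatewise. Put
$$\rho(\mathbb P,\mathbb Q)=\sup_{E\in\mathcal E,\,\theta,\,a}\bigl|(\mathbb P-\mathbb Q)(E\times\{(\theta,a)\})\bigr|,\qquad \delta(\mathbb P)=\inf_{\mathbb Q\text{ rationalizable}}\rho(\mathbb P,\mathbb Q).$$
The statistic is
$$T_n=\inf_{\lambda_1,\dots,\lambda_n}\ \max_{E\in\mathcal E,\,\theta,\,a}\ \Bigl|\frac1n\sum_{i=1}^n\mathbf 1\{b_i\in E,\theta_i=\theta\}\bigl(\mathbf 1\{a_i=a\}-\lambda_{ia}\bigr)\Bigr|,$$
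where the infimum is over lotteries that make the list $(b_i,\lambda_i)$ rationalizable. We reject when
$$T_n>\tau_n:=\sqrt{\frac{2S\log(n+1)+\log(2SJ/\alpha)}{2n}}.\tag{1}$$

**Proposition 4 (Exact characterization of refutable beliefs).** *For any law $\mathbb P$, the following are equivalent.*

*(i) $\mathbb P$ is refutable.*

*(ii) $\delta(\mathbb P)>0$.*

*(iii) Either $A$ and $\theta$ are dependent given $B=b$ for some $b$ with $\mathbb P(B=b)>0$, or some subspace is blocked.*

*Test (1) has level $\alpha$ for every $n$. Once $\tau_n<\delta(\mathbb P)/2$, it fails to reject with probability at most $8SJ(n+1)^{2S}e^{-n\delta(\mathbb P)^2/128}$.*

Thus one test eventually detects everything that any valid test can detect. If $B$ has a density on the simplex, condition (iii) says only that $V_0$ is blocked. For two states it can be written out in full.

**Proposition 5 (Refutability with binary states).** *If $\Theta=\{0,1\}$, then $\mathbb P$ is not refutable if and only if $A$ and $\theta$ are independent at each atom of $p$ and*
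$$\mathbb E[d_A\mid p,\theta]=m(p)\quad\text{almost surely}$$
*for some non-constant $d\in\mathbb R^J$ and some nondecreasing $m:[0,1]\to\mathbb R$.*

With two actions, this is conditional independence together with monotonicity. With more actions, away from atoms, conditional independence is required for the mean of one score only.

## 4 Examples

In Examples 1–3, the state is drawn from $B$ and is conditionally independent of the action.

**Example 1 (The earlier conditions hold, but the model is refutable).** Take three states and actions $0,1$. Let $B$ be uniform on $b_1=e_1$, $b_2=(e_1+e_2)/2$, $b_3=e_2$ and $b_4=e_3$, with actions $0,1,0,1$ respectively. This is optimal for $C=0$, $u(0,\cdot)=0$ and $u(1,\cdot)=(0,0,1)$, so it meets the conditions of Yamin et al. (2026a). But the two-point cycles through $b_1,b_2$ and through $b_2,b_3$ have opposite nonzero matrices. Hence $V=\operatorname{span}(e_1-e_2)$, for which $\dim\mathcal M_V=1$, is blocked.

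**Example 2 (Strict cyclic monotonicity is not enough).** Let $S=J=3$. Let $o$ be the uniform vector, and let $\omega(t)$ traverse the unit circle of $V_0$ at unit speed. For $t$ uniform on $[0,2\pi)$, set
$$B=o+\tfrac13\omega(t),\qquad q(B)=o+\tfrac13\sin^2(3t)\,\omega(t).$$
This rule is real-analytic, and its probabilities are bounded away from zero. For $u=I$, every cycle with non-constant lotteries satisfies its inequality strictly, so every finite subset of $\Gamma$ is rationalizable. Yet $\mathbb P$ is not rationalizable with any utility (Appendix A.7).

**Example 3 (The two parts of Proposition 1 differ).** Take two states, let $p$ be uniform on $(0,1)$, and put $s(p)=\frac12+\frac14\sin(1/p)$. The rule $q(p)=\bigl(p,(1-p)s(p),(1-p)(1-s(p))\bigr)$ is rationalizable, but only with a discontinuous regularizer (Appendix A.7).

**Example 4 (Conditional independence fails, but no test can tell).** Let $p$ be uniform on $(0,1)$ and $\theta\sim\mathrm{Bernoulli}(p)$. The actions are (negative diagnosis, defer, positive diagnosis). With $s=\min(p,1-p)$, let
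$$r(p,0)=(1-p,\,0,\,p),\qquad r(p,1)=(1-p-s,\,2s,\,p-s).$$
This model defers only when the patient is ill, so deferring reveals the state. Nevertheless $d=(0,\frac12,1)$ gives $\mathbb E[d_A\mid p,\theta]=p$, and by Proposition 5 the law is not refutable. The same holds for any model with atomless reports that never defers: take $d=(0,1,0)$ and $m=0$.

## 5 Discussion and Conclusions

Proposition 1 characterizes the strictly convex model of Yamin et al. (2026a) without relaxing it, and Proposition 4 says which departures from it an auditor can detect. For practice, the results suggest checking monotonicity separately on lower-dimensional sets of beliefs that the model reports often, such as those that rule out a diagnosis. They also show that a full test of conditional independence with three or more actions needs repeated report values or further assumptions.

Our results are theoretical, and we report no experiments. The impossibility statement concerns independent sampling from an unrestricted environment; an auditor who selects contexts, or assumes smoothness, may learn more. We do not claim that test (1) can be computed efficiently. Finding a fast test that detects the same distributions remains open.

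## References

Allen, R. and Rehbeck, J. (2023). Revealed stochastic choice with attributes. *Economic Theory* 75.

Azagra, D. and Mudarra, C. (2017). Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$. *Proc. London Math. Soc.* 114.

Azagra, D. and Mudarra, C. (2019). Global geometry and $C^1$ convex extensions of 1-jets. *Analysis & PDE* 12.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics* 14.

Boeken, P., Skapinakis, E., Genin, K. and Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Fathi, A. and Siconolfi, A. (2004). Existence of $C^1$ critical subsolutions of the Hamilton–Jacobi equation. *Inventiones Mathematicae* 155.

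Fudenberg, D., Iijima, R. and Strzalecki, T. (2015). Stochastic choice and revealed perturbed utility. *Econometrica* 83.

Hoeffding, W. and Wolfowitz, J. (1958). Distinguishability of sets of distributions. *Annals of Mathematical Statistics* 29.

Hore, R., Soloff, J. A., Barber, R. F. and Samworth, R. J. (2025). Testing conditional independence under isotonicity. arXiv:2501.06133.

Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation tests for conditional independence. *Annals of Statistics* 50.

McFadden, D. and Fosgerau, M. (2012). A theory of the perturbed consumer with general budgets. NBER Working Paper 17953.

Pelant, J. and Poljak, S. (1985). Extensions of cyclically monotone mappings. *Proc. 13th Winter School on Abstract Analysis*, 81–88.

Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics* 17.

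Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.

Smolin, A. and Wilder, B. (2026). Beliefs and behavior in language models. arXiv:2609.07943.

Yamin, K., Tang, J., Cortes-Gomez, S., Sharma, A., Horvitz, E. and Wilder, B. (2026a). When agents say one thing and do another: Validating elicited beliefs from LLMs. arXiv:2602.06286.

Yamin, K., Tang, J., Horvitz, E. and Wilder, B. (2026b). Can revealed preferences clarify LLM alignment and steering? arXiv:2605.08556.

# Appendix

## A Proofs

### A.1 Two lemmas

A *$u$-potential* for a set $Z$ of pairs is a continuous $\phi:\Delta(\Theta)\to\mathbb R$ with
$$\phi(y)\ge\phi(b)+\lambda\cdot u(y-b)\qquad\text{for all }(b,\lambda)\in Z,\ y\in\Delta(\Theta).\tag{2}$$
It is then also a potential for the closure of $Z$. Define
$$D_\phi(z,w)=\phi(b_w)-\phi(b_z)-\lambda_z\cdot u(b_w-b_z),$$
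which is nonnegative on $Z\times Z$. Telescoping gives $\langle u,M(c)\rangle=\sum_iD_\phi(z_i,z_{i+1})$, so a set with a $u$-potential is $u$-monotone.

If $\phi$ is a $u$-potential for $\Gamma$, then $\langle u,M(c)+N\rangle\ge D_\phi(z,w)$ for every cycle $c=(z,w,\dots)$ in $\Gamma$ and every $N\in K$. Hence
$$0\le D_\phi(z,w)\le\|u\|\,\kappa(z,w).\tag{3}$$

**Lemma 1.** *(a) If $C:\Delta(\mathcal A)\to\mathbb R$ is convex, then $\phi(b)=\sup_\lambda\{\lambda\cdot ub-C(\lambda)\}$ is a $u$-potential for the set of optimal pairs. If $C$ is strictly convex, then $D_\phi(z,w)>0$ for optimal pairs with $\lambda_z\ne\lambda_w$.*

*(b) If $Z$ is $u$-monotone and $w\in Z$, then $Z$ has a $\|u\|$-Lipschitz $u$-potential $\phi_w$ with $\phi_w(b_w)=0$ and*
$$D_{\phi_w}(z,w)=\inf\{\langle u,M(c)\rangle:c=(z,w,\dots)\text{ in }Z\}\qquad(z\in Z).$$

*Proof.* (a) The function $C$ has an affine minorant, so $\phi$ is finite and Lipschitz. For optimal $(b,\lambda)$,
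$$\phi(y)-\phi(b)-\lambda\cdot u(y-b)=\phi(y)-[\lambda\cdot uy-C(\lambda)]\ge0,$$
with equality only if $\lambda$ is optimal at $y$. Under strict convexity there is at most one optimal lottery at $y$.

(b) Following Rockafellar (1966), put
$$\phi_w(y)=\sup\Bigl\{\sum_{i=2}^{k-1}\lambda_i\cdot u(b_{i+1}-b_i)+\lambda_k\cdot u(y-b_k)\Bigr\},$$
where the supremum is over $k\ge2$ and chains $z_2=w,z_3,\dots,z_k$ in $Z$. At $y=b_w$ the expression equals $-\langle u,M(z_2,\dots,z_k)\rangle\le0$, with equality for $k=2$. All slopes have norm at most $\|u\|$, so $\phi_w$ is finite and $\|u\|$-Lipschitz. Appending $(b,\lambda)$ to a chain proves (2). At $y=b_z$ the expression equals $-\langle u,M(z,z_2,\dots,z_k)\rangle-\lambda_z\cdot u(b_w-b_z)$, which gives the formula. ∎

**Lemma 2.** *Let $F$ be a face of $\Delta(\mathcal A)$, let $Y\subseteq F$ be convex, let $L\subseteq F$ be compact, and let $g:F\to\mathbb R$ be convex and Lipschitz. Suppose that*
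$$g\Bigl(\sum_it_i\lambda_i\Bigr)<\sum_it_ig(\lambda_i)\tag{4}$$
*whenever $\sum_it_i\lambda_i\in Y$ is a convex combination, with positive weights, of two or more distinct points of $L$. Then there is a convex Lipschitz $h\ge g$ on $F$ that equals $g$ on $L$ and is strictly convex on $Y$.*

*Proof.* If $L$ is empty, take $h=g+\|\cdot\|^2$. Otherwise, call a function admissible if it is convex, Lipschitz, at least $g$ on $F$, and equal to $g$ on $L$. We first show that for distinct $x,y\in Y$, some admissible function is not affine on $[x,y]$.

We may assume $g$ is affine there. By (4), the segment contains at most one point of $L$, so we can choose $m\in(x,y)\setminus L$. By (4) again, $(m,g(m))$ lies outside the closed convex set
$$\operatorname{conv}\{(\lambda,g(\lambda)):\lambda\in L\}+\bigl(\{0\}\times[0,\infty)\bigr).$$
Strict separation gives $\xi$ and $\beta\ge0$ with $\xi\cdot(\lambda-m)+\beta(g(\lambda)-g(m))>0$ on $L$. Since $L$ is compact, this inequality survives small changes of $(\xi,\beta)$. We may therefore assume that $\beta>0$ and that
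$$\ell(\lambda)=g(m)-\xi\cdot(\lambda-m)/\beta$$
has a different slope from $g$ along $[x,y]$. As $\ell<g$ on $L$, the function $\max(g,\ell)$ is admissible. It has a kink at $m$ along the segment.

A convex function fails to be affine on $[x,y]$ exactly when its midpoint inequality is strict. For a continuous function this is an open condition on $(x,y)$. By the Lindelöf property, a sequence of admissible functions $h_n$ handles all distinct $x,y\in Y$. Take $h=\sum_nc_nh_n$, with positive weights that sum to one and satisfy $\sum_nc_n(\|h_n\|_\infty+\operatorname{Lip}h_n)<\infty$. ∎

### A.2 Proof of Proposition 1

The two forms of the condition in (b) agree. Since $\kappa(w,w)=0$, any $z,w$ with $\kappa(z,w)=0$ and $\lambda_z\ne\lambda_w$ form a forced tie. Conversely, some member of a tie at $w$ has a lottery other than $\lambda_w$.

**Necessity.** Let $(u,C)$ rationalize $\mathbb P$. Maximizers are unique, so $r(B,\theta)$ is almost surely determined by $B$. It therefore equals $q(B)$, which means $A\perp\theta\mid B$. Optimal pairs are dense in $\Gamma$, so the function $\phi$ of Lemma 1(a) is a potential for $\Gamma$.

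Suppose the pairs $z_i=(b_i,\lambda_i)$ form an essential forced tie at $w$, with smallest face $F$. By (3), $D_\phi(z_i,w)=0$. Since $z_i\in\Gamma_F$, there are optimal pairs $(b_i^n,\lambda_i^n)\to z_i$ with $\lambda_i^n\in F$. Then
$$C(\lambda_i^n)=\lambda_i^n\cdot ub_i^n-\phi(b_i^n)\ \longrightarrow\ \lambda_i\cdot ub_i-\phi(b_i)=\lambda_i\cdot ub_w-\phi(b_w).$$
Any convex combination $\lambda=\sum_it_i\lambda_i$ with positive weights lies in the relative interior of $F$, where $C|_F$ is continuous. So
$$C(\lambda)=\lim_nC\Bigl(\sum_it_i\lambda_i^n\Bigr)\le\lambda\cdot ub_w-\phi(b_w).$$
Every such $\lambda$ is thus optimal at $b_w$, contradicting uniqueness. If $C$ is continuous, we do not need $\lambda_i^n\in F$, and the same argument excludes all forced ties.

**Sufficiency.** Fix any $u$ in the relative interior of $K^*$. We construct a regularizer for this $u$, which also proves (c).

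*Step 1: $u$ is positive on cycles that cannot be cancelled.* Let $\Pi$ be the orthogonal projection onto $W=\operatorname{span}K^*$. Choose $\gamma>0$ such that $u-v\in K^*$ for all $v\in W$ with $\|v\|\le\gamma$. For $M\in K$, this gives $\langle u,M\rangle\ge\gamma\|\Pi M\|$. Moreover $N=\Pi M-M$ lies in $W^\perp\subseteq K^{**}=K$, and $M+N=\Pi M$. Therefore
$$\langle u,M(c)\rangle\ge\gamma\,\kappa(z,w)\qquad\text{for every cycle }c=(z,w,\dots)\text{ in }\Gamma.$$

*Step 2: one potential for all pairs.* By Step 1 and Lemma 1(b), $D_{\phi_w}(z,w)\ge\gamma\kappa(z,w)$. So the relatively open sets $\{D_{\phi_w}>0\}\subseteq\Gamma^2$, for $w\in\Gamma$, cover $\{\kappa>0\}$. By the Lindelöf property, a sequence $w_1,w_2,\dots$ suffices. The series $\phi=\sum_{n\ge1}2^{-n}\phi_{w_n}$ converges uniformly to a $u$-potential for $\Gamma$, and
$$D_\phi(z,w)=0\ \Longrightarrow\ \kappa(z,w)=0.\tag{5}$$

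*Step 3: a convex regularizer.* Define the convex Lipschitz function
$$g(\lambda)=\max_{w\in\Gamma}\{\lambda\cdot ub_w-\phi(b_w)\}.$$
For $z\in\Gamma$, inequality (2) shows that the maximum at $\lambda_z$ is attained by $w=z$. Hence
$$g(\lambda_z)-[\lambda_z\cdot ub_w-\phi(b_w)]=D_\phi(z,w).\tag{6}$$
It also follows that $z$ is optimal for $(u,C)$ whenever $C\ge g$ and $C(\lambda_z)=g(\lambda_z)$. Indeed, $\lambda\cdot ub_z-C(\lambda)\le\phi(b_z)$ for all $\lambda$, with equality at $\lambda_z$.

Suppose (4) fails for $g$ at a positive convex combination $m$ of the distinct lotteries of $z_1,\dots,z_k\in\Gamma$, where $k\ge2$. Let $w$ attain the maximum defining $g(m)$. By (6),
$$\sum_it_iD_\phi(z_i,w)=\sum_it_ig(\lambda_i)-g(m)=0.$$
By (5), the $z_i$ form a forced tie. If in addition all $z_i$ lie in $\Gamma_F$ and $m$ lies in the relative interior of $F$, then $F$ is the smallest face containing their lotteries, and the tie is essential.

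*Step 4: strict convexity.* Under the conditions of (b), apply Lemma 2 with $F=Y=\Delta(\mathcal A)$ and $L=\{\lambda_z:z\in\Gamma\}$. This gives a strictly convex Lipschitz $C\ge g$ that equals $g$ on $L$.

Under the conditions of (a), apply Lemma 2 to each nonempty face $F$, with $Y$ its relative interior and $L=\{\lambda_z:z\in\Gamma_F\}$. Call the result $h_F$. Let $C_F$ equal $h_F$ on $F$ and $g$ elsewhere. Then $C_F$ is convex. Indeed, if a proper convex combination of two points lies in $F$, so do both points. If it lies outside $F$, the required inequality follows from convexity of $g$ and $g\le C_F$.

Let $C$ be the average of the $C_F$. Every open segment lies in the relative interior of some face $F$, where $C_F$ is strictly convex. So $C$ is affine on no segment, and is strictly convex. Also $C\ge g$. Almost surely, $(B,q(B))\in\Gamma_F$ for every face $F$ that contains $q(B)$, and then $C(q(B))=g(q(B))$.

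In both cases Step 3 shows that $(B,q(B))$ is almost surely optimal. Conditional independence gives $r(B,\theta)=q(B)$, so $\mathbb P$ is rationalizable. ∎

### A.3 Proof of Proposition 2

If (i) holds, Lemma 1(a) gives (ii) after multiplying $u$ and $\phi$ by a large constant. Summing (ii) around a cycle gives (iii).

Assume (iii). Two-point cycles show that equal beliefs carry equal lotteries. So the list is the set $\Gamma$ of a finitely supported law with $A\perp\theta\mid B$. The edges of any cycle split into cycles without repeats, whose matrices add up to its matrix. Cycles with a constant lottery have matrix zero. Thus $u\in K^*$. Moreover, $\langle u,M(c)\rangle$ is bounded away from zero over cycles $c=(z,w,\dots)$ with $\lambda_z\ne\lambda_w$, because there are finitely many cycles without repeats. Hence $\kappa(z,w)>0$, and Proposition 1(b) gives (i). ∎

### A.4 Proof of Proposition 3

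If $C$ is continuous and strictly convex, the maximizer exists, is unique, and is continuous in $p$ by the maximum theorem. Use it as the version of $q$, and put $d=u(\cdot,1)-u(\cdot,0)$. For $z=(p,q(p))$ and $w=(p',q(p'))$ with different lotteries, Lemma 1(a) gives
$$(p'-p)\,d\cdot(q(p')-q(p))=D_\phi(z,w)+D_\phi(w,z)>0.$$

Conversely, under the stated conditions $\Gamma$ is the graph of $q$ over the support of $p$. The function $m=d\cdot q$ is continuous and nondecreasing there. Extend it to $[0,1]$, linearly across gaps and by constants at the ends. With $u(\cdot,0)=0$ and $u(\cdot,1)=d$, the function $\phi(p)=\int_0^pm$ is a potential for $\Gamma$. If $\lambda_z\ne\lambda_w$, then $m(p_z)\ne m(p_w)$, so by continuity
$$D_\phi(z,w)=\int_{p_z}^{p_w}\bigl(m(t)-m(p_z)\bigr)\,dt>0.$$
Now apply (3) and Proposition 1(b). ∎

### A.5 Proof of Proposition 4

**Level, power, and (ii) ⇒ (i).** By Proposition 2(ii) and the Tarski–Seidenberg theorem, $T_n$ is a semialgebraic function of the sample, hence measurable.

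On $n$ points of $\Delta(\Theta)$, any affine subspace picks out the same points as the affine hull of at most $S$ of them. So affine subspaces pick out at most $(n+1)^S$ subsets. The same bound holds for the sets $\{b\le t\}$, so $\mathcal E$ picks out at most $(n+1)^{2S}$ subsets.

Under a rationalizable law, $\lambda_i=r(b_i,\theta_i)$ is almost surely allowed in the infimum defining $T_n$. Condition on all $(b_i,\theta_i)$. There are then at most $SJ(n+1)^{2S}$ averages to consider. By Hoeffding's inequality, each exceeds $\tau_n$ in absolute value with probability at most $2e^{-2n\tau_n^2}$. A union bound gives level $\alpha$.

For power, let $\mathbb P_n$ be the empirical law. Each allowed list defines a rationalizable law $\mathbb Q$: pick $i$ uniformly, output $(b_i,\theta_i)$, and draw the action from $\lambda_i$. The maximum in $T_n$ equals $\rho(\mathbb P_n,\mathbb Q)$, so
$$T_n\ge\delta(\mathbb P)-\rho(\mathbb P_n,\mathbb P).$$
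We use the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5): if a class of sets picks out at most $s$ subsets of any $n$ points, then the largest deviation of $\mathbb P_n$ from $\mathbb P$ over the class exceeds $t$ with probability at most $8se^{-nt^2/32}$. Applying it for each $(\theta,a)$ with $t=\delta(\mathbb P)/2$ gives the stated bound. In particular, (ii) implies (i).

**(iii) ⇒ (ii).** Suppose $\delta(\mathbb P)=0$. Take laws $\mathbb Q_k$, rationalized by $(u_k,C_k)$ with choice rules $q_k$, such that $\rho(\mathbb Q_k,\mathbb P)\to0$. We show that (iii) fails.

Singletons belong to $\mathcal E$, so the identity $\mathbb Q_k(b,\theta,a)\mathbb Q_k(b)=\mathbb Q_k(b,\theta)\mathbb Q_k(b,a)$ passes to the limit. This gives independence at every atom.

Now fix a nonzero subspace $V\subseteq V_0$. We claim that some unit matrix $v_k\in\mathcal M_V$ has $\langle v_k,M(c)\rangle\ge0$ for every cycle of $(u_k,C_k)$-optimal pairs whose beliefs lie in one translate of $V$. If the projection of $u_k$ onto $\mathcal M_V$ is nonzero, normalize it and use Lemma 1(a). If the projection is zero, then $u_ky$ has equal coordinates for every $y\in V$. By uniqueness of maximizers, the lottery is then constant on each such cycle. So $M(c)=0$ and any unit matrix works.

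Pass to a subsequence with $v_k\to v\ne0$. It suffices to show that $\Lambda_H$ is $v$-monotone for each charged translate $H$.

The law of $(B,\theta,A)$ given $B\in H$ under $\mathbb Q_k$ converges weakly to the corresponding law under $\mathbb P$, since convergence in $\rho$ gives convergence of the distribution functions. Along a further subsequence, the law of $(B,\theta,q_k(B))$ given $B\in H$ converges weakly to the law of some $(B',\theta',Y)$. For every continuous $f$ and action $a$,
$$\mathbb E[f(B',\theta')Y_a]=\lim_k\mathbb E_{\mathbb Q_k}[f(B,\theta)\mathbf 1\{A=a\}\mid B\in H]=\mathbb E_{\mathbb P}[f(B,\theta)r_a(B,\theta)\mid B\in H].$$
Summing over $a$ shows that $(B',\theta')$ has the $\mathbb P$-law of $(B,\theta)$ given $B\in H$. The identity then gives $\mathbb E[Y\mid B',\theta']=r(B',\theta')$.

Every point in the support of $(B',Y)$ is a limit, along the subsequence, of $(u_k,C_k)$-optimal pairs with beliefs in $H$. That support is therefore $v$-monotone, and by Lemma 1(b) it has a $v$-potential $\phi$. Inequality (2) is affine in the lottery. Taking conditional expectations gives, for each $y$, almost surely
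$$\phi(y)\ge\phi(B')+r(B',\theta')\cdot v(y-B').$$
By continuity, $\phi$ is a $v$-potential for $\Lambda_H$. Since $v$ does not depend on $H$, the subspace $V$ is not blocked.

**(i) ⇒ (iii).** Suppose (iii) fails. We show that $\mathbb P$ is not refutable.

*Step 1: a chain of utilities.* Start from $V_0$. As long as $V_{j-1}\ne\{0\}$, choose a nonzero $u_j\in\mathcal M_{V_{j-1}}$ that makes $\Lambda_H$ $u_j$-monotone for every charged translate $H$ of $V_{j-1}$. Put $V_j=V_{j-1}\cap\ker u_j$. The dimension drops at each step, because the rows of $u_j$ lie in $V_{j-1}$. So $V_k=\{0\}$ for some $k$. Write $U_t=\sum_{j=1}^kt^ju_j$.

*Step 2: a finite pool.* Draw $N$ independent copies $(b_i,\theta_i)$ of $(B,\theta)$, and let $r_i=r(b_i,\theta_i)$. The following hold almost surely for $0\le j\le k$.

- Any translate of $V_j$ that contains two of the draws is charged. Indeed, given $b_i$, another draw lands in an uncharged $b_i+V_j$ with probability zero.
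- If $b_i$ lies in a charged translate $H$ of $V_j$, then $(b_i,r_i)\in\Lambda_H$. This holds because only countably many translates are charged.
- If $b_i=b_{i'}$ with $i\ne i'$, then $r_i=r_{i'}$. By the first point that belief is an atom, where independence holds.

Fix such a pool. Let $o$ be the uniform lottery. For small $\eta>0$, the vector $o+U_\eta b$ is a lottery for every belief $b$. For $\varepsilon\in(0,1)$ put
$$\lambda_i=(1-\varepsilon)r_i+\varepsilon(o+U_\eta b_i).$$

*Step 3: for small $\eta$, the list $(b_i,\lambda_i)$ is rationalizable.* Take a cycle $c$ without repeats whose lotteries are not all equal. Its beliefs $b^1,\dots,b^s$ are then not all equal. Write $y_l=b^l-b^{l+1}$, and let $r^l$ be the unperturbed lotteries. Let $j\le k$ be the largest index such that all $y_l$ lie in $V_{j-1}$. Then $u_hy_l=0$ for all $h<j$ and all $l$, while $u_jy_l\ne0$ for some $l$.

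By Step 2, the beliefs lie in one charged translate of $V_{j-1}$, and $\sum_lr^l\cdot u_jy_l\ge0$. For $h<j$, the vector $u_hb^l$ does not depend on $l$. Since $\sum_ly_l=0$,
$$\sum_l(o+U_\eta b^l)\cdot u_jy_l=\eta^j\sum_lu_jb^l\cdot u_jy_l+O(\eta^{j+1})=\frac{\eta^j}{2}\sum_l\|u_jy_l\|^2+O(\eta^{j+1}).$$
There are finitely many such cycles. So for one small $\eta$, each of them satisfies $\langle u_j,M(c)\rangle>0$ at its own index $j$, and $\langle u_h,M(c)\rangle=0$ for $h<j$. It follows that $\langle U_t,M(c)\rangle>0$ for all of them when $t>0$ is small enough. Proposition 2 now applies.

*Step 4: resampling.* Let $\mathbb Q_\varepsilon$ pick $i$ uniformly from the pool, output $(b_i,\theta_i)$, and draw the action from $\lambda_i$. By Step 3 it is rationalizable for $\varepsilon\in(0,1)$. A level-$\alpha$ test on $n$ observations therefore rejects with probability at most $\alpha$ under $\mathbb Q_\varepsilon$. By continuity in $\varepsilon$, the same holds under $\mathbb Q_0$.

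Average over the pool. The $n$ sampled indices are distinct with probability at least $1-n^2/(2N)$. On that event the observations are independent draws from $\mathbb P$. If $\pi$ is the rejection probability under $\mathbb P$, then $(1-n^2/(2N))\pi\le\alpha$. Letting $N\to\infty$ gives $\pi\le\alpha$. ∎

If $B$ is not almost surely constant, the pool contains two distinct beliefs with probability tending to one. By Remark 1, the conclusion then also holds for tests whose level is controlled only over non-degenerate agents.

### A.6 Proof of Proposition 5

The only nonzero subspace is $V_0$. It has one charged translate, whose set of pairs we call $\Lambda$. The elements of $\mathcal M_{V_0}$ are the matrices $u=\frac12d(e_1-e_0)^\top$ with $\sum_ad_a=0$, and they satisfy $u(b-b')=(p-p')d$. Adding a constant to $d$ does not affect the condition in the proposition. By Proposition 4, it suffices to assume independence at atoms and show that $\Lambda$ is $u$-monotone exactly when $d\cdot r(p,\theta)=m(p)$ almost surely for a nondecreasing $m$.

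Given such an $m$, the function $\int_0^pm$ is a $u$-potential for $\Lambda$.

Conversely, if $\Lambda$ is $u$-monotone, two-point cycles give $d\cdot\lambda\le d\cdot\lambda'$ whenever $(p,\lambda),(p',\lambda')\in\Lambda$ and $p<p'$. So the set $\{d\cdot\lambda:(p,\lambda)\in\Lambda\}$ has more than one element for only countably many $p$. On the support of $p$, let $m(p)$ be an element of this set, chosen to be $d\cdot q(p)$ at atoms. Then $m$ is bounded and nondecreasing, so it extends monotonically to $[0,1]$. The exceptional points that are not atoms have total probability zero. Hence $d\cdot r(p,\theta)=m(p)$ almost surely. ∎

### A.7 Verification of Examples 2 and 3

**Example 2.** Let $z(t)$ be the pair with parameter $t$. A cycle with parameters $t_i$ has
$$M(c)=\frac19\sum_i\sin^2(3t_i)\,\omega(t_i)\bigl(\omega(t_i)-\omega(t_{i+1})\bigr)^\top .$$
Its trace is $\frac19\sum_i\sin^2(3t_i)(1-\cos(t_i-t_{i+1}))$. If the lotteries are not all equal, some step leads from a point with $\sin3t_i\ne0$ to a different point. So $\langle I,M(c)\rangle>0$, and Proposition 2 shows that finite subsets of $\Gamma$ are rationalizable.

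Now put
$$X(s,t)=\int_s^t\sin^2(3\tau)\,\omega(\tau)\omega'(\tau)^\top d\tau,$$
a trace-free element of $\mathcal M_{V_0}$. Moving from $s$ to $t$ in ever smaller steps contributes $-X(s,t)/9$ to the cycle matrix in the limit. Moving back contributes $X(s,t)/9$. A jump that starts at a zero of $\sin3t$ contributes nothing. Hence $K$ contains $\pm X_j$, where $X_j=X(j\pi/3,(j+1)\pi/3)$ for $j=0,1,2$.

These three matrices span the trace-free part of $\mathcal M_{V_0}$. To see this, let $G\in\mathcal M_{V_0}$ be orthogonal to all three. In the orthonormal basis of $V_0$ in which $\omega=(\cos\tau,\sin\tau)$,
$$\omega^\top G\omega'=G_{12}\cos^2\tau+(G_{22}-G_{11})\sin\tau\cos\tau-G_{21}\sin^2\tau .$$
This quadratic form has a zero inside each of the three intervals, so it vanishes identically. Thus $G$ is a multiple of the identity on $V_0$, as required.

Consider cycles that jump from $z(0)$ to $z(\pi/6)$ and return in small steps. Their matrices tend to $X(0,\pi/6)/9$, whose negative is trace-free and so lies in $K$. Therefore $\kappa(z(0),z(\pi/6))=0$. The two lotteries are distinct and interior, so they form an essential forced tie. By Proposition 1, $\mathbb P$ is not rationalizable.

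**Example 3.** The set $\Gamma$ consists of the graph of $q$ over $(0,1]$ and the pairs $(0,(0,s,1-s))$ with $s\in[\frac14,\frac34]$. Any two of the latter form a forced tie, since their two-point cycle has matrix zero. So no continuous regularizer exists.

Take $u$ with $ub=(p,0,0)$. Then $\phi(p)=p^2/2$ is a potential with $D_\phi(z,w)=(p_z-p_w)^2/2$. By (3), all members of a forced tie share one belief, which must be $p=0$. Their smallest face is $F=\{\lambda:\lambda_1=0\}$, and $\Gamma_F$ is empty. No tie is essential, so $\mathbb P$ is rationalizable by Proposition 1(a). ∎
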